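# Chaos caused by a kink in weakly damped mechanical stochastic differential variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study mechanical stochastic differential variational inequalities (SDVIs) with a confining potential, a Lipschitz force, damping of size $\tau$ and matching thermal noise at a fixed temperature. Suppose that the force has a kink: near one point it is smooth on both sides of a hypersurface, and its derivative jumps there. For nondegenerate noise we prove, in every dimension, that the top Lyapunov exponent satisfies $\lambda(\tau)/\tau\to+\infty$ as $\tau\to0$, and that solutions with common noise fail to synchronize for small $\tau$. No assumption is made on the undamped dynamics. Consequently, among such systems with affine data and polyhedral constraints, only those with an affine force escape chaos at small damping. For the unloaded Lazer–McKenna bridge, whose free oscillations all have the same period, we obtain $\lambda=\frac{\gamma}{4}\tau\log(1/\tau)+O(\tau)$ at every noise intensity, with an explicit $\gamma>0$.

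## 1 Introduction

Differential variational inequalities were put forward by Pang and Stewart [18] as a common framework for dynamics with unilateral constraints. Their dependence on initial data, discretization and applications have been examined in [19, 8, 7], among many other works. Zhang, Chen, Huang and Li [21] added Brownian noise and proved well-posedness and convergence of the Euler scheme for strongly monotone SDVIs on bounded time intervals; see [20] for an infinite-dimensional development.

One application in [21] is the suspension bridge of Lazer and McKenna [16]. The simulations there suggest that a little noise can calm the bridge, and they leave the effect of strong noise open. This raises a question that finite-horizon theory does not reach: does the noise determine the long-time response of such a structure, or does the response stay sensitive to the initial state? We consider the SDVI

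$$
\begin{cases}
dx_t=v_t\,dt,\qquad dv_t=[f(x_t,u_t)-\tau\Gamma v_t]\,dt+\sqrt{2\tau\theta}\,\Gamma^{1/2}dB_t,\\
u_t\in K,\qquad \langle F(x_t,u_t),u'-u_t\rangle\ge0\quad\forall u'\in K.
\end{cases}\tag{1.1}
$$

Here $x_t,v_t\in\mathbb R^d$, $\tau,\theta>0$, $\Gamma$ is symmetric positive semidefinite, and $K$ is nonempty, closed and convex. The maps $f,F$ are Lipschitz and $F$ is uniformly strongly monotone in $u$, so $u_t=u(x_t)$ for a Lipschitz map $u$. Throughout, the force is conservative and confining:

$$
f(x,u(x))=-\nabla V(x),\qquad V(x)\ge c_0|x|-C_0,\quad c_0>0.\tag{1.2}
$$

By *chaos* we mean positivity of the top Lyapunov exponent $\lambda(\tau)$.

For smooth weakly damped systems, positivity has been obtained from shear, that is, from the drifting apart of neighbouring undamped orbits. Oscillators whose period varies with the energy are treated in [4, 1, 3], and an Euler triad in [14]. Bedrossian, Blumenthal and Punshon-Smith [6], developing ideas of Furstenberg [12], related the exponent to a Fisher information. They proved $\lambda/\tau\to\infty$ for Euler-like systems under a Hörmander condition on the projective bundle, again using shear.

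These results do not cover (1.1). Its linearization is in general discontinuous. For affine data the linearization is locally constant off the switching surfaces, so the projective Hörmander condition fails. Shear may also be absent: every free orbit of the bridge has the same period. Our purpose is to show that the switching surface itself produces chaos.

There are three contributions.

1. If $V$ has one kink (Definition 2.2) and $\Gamma>0$, then $\lambda(\tau)/\tau\to+\infty$ (Theorem 3.1). For the mean exponent, singular $\Gamma$ is allowed when the force is affine on both sides of a flat kink and a Kalman condition holds.
2. If $\Gamma>0$, a positive exponent excludes synchronization (Theorem 4.1). This gives a complete alternative for affine data with polyhedral $K$ (Theorem 5.1).
3. For the bridge we find the leading term of the exponent as $\tau\to0$. A bounded external load is allowed when the noise is strong enough (Theorem 5.2).

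The reduction of Theorem 3.1 to a problem about the undamped flow follows the strategy of [6]. We carry it out on complete flags and without hypoelliptic estimates. The main new step is the obstruction. A bound $\lambda\le C\tau$ would give invariant measures on flags with $H^1$ dependence on the phase point, and orbits tangent to the switching surface rule this out. The singularities created by such *grazing* orbits are familiar from deterministic bifurcation theory [17, 9].

Section 2 collects notation and three lemmas. Section 3 proves positivity of the exponent, Section 4 treats synchronization, and Section 5 contains two applications.

## 2 Preliminaries

Dividing $(x,v)$ by $\sqrt\theta$ preserves the exponent and all our hypotheses, so we take $\theta=1$.

**Definition 2.1.**

- $n=2d$, $z=(x,v)$ and $H(z)=V(x)+|v|^2/2$. The probability measure $\mu$ is proportional to $e^{-H}dz$.
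- $\nabla^2V$ is the Hessian where it exists, and $0$ elsewhere. The matrix $J_t$ solves
$$\dot J_t=A_\tau(x_t)J_t,\qquad J_0=I,\qquad A_\tau(x)=\begin{pmatrix}0&I\\-\nabla^2V(x)&-\tau\Gamma\end{pmatrix}.$$
- For $\tau=0$ and $z_0=z$, we write $z_t=\Phi_tz$ and $J_t=D_t(z)$.
- $\omega((x,v),(x',v'))=x\cdot v'-v\cdot x'$ and $X_\psi=(\nabla_v\psi,-\nabla_x\psi)$, so that $\omega(X_\psi,\cdot)=d\psi$.
- $N_e\xi=\omega(e,\xi)e$. Thus $N_e^2=0$, and $gN_eg^{-1}=N_{ge}$ for symplectic $g$.
- $\mathbb F$ is the compact manifold of complete flags $\ell=(\ell_1\subset\dots\subset\ell_{n-1})$ in $\mathbb R^n$, with rotation-invariant probability measure $d\ell$. The set of flags preserved by $N_e$ is $\operatorname{Fix}(e)$.

We use the following standard facts. For each noise path, $z_0\mapsto z_t$ is bi-Lipschitz, with derivative $J_t$ almost everywhere. The flow $\Phi_t$ preserves volume and $H$, and $\mu$ is invariant for (1.1). Unless stated otherwise, $z_0$ has law $\mu$ and is independent of $B$. Subadditivity defines

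$$\lambda(\tau)=\lim_{t\to\infty}t^{-1}\mathbb E\log\|J_t\|.$$

If $\Gamma>0$, Girsanov's theorem shows that the transition probabilities are equivalent to Lebesgue measure. Then $\mu$ is the only invariant probability measure, and $t^{-1}\log\|J_t\|\to\lambda(\tau)$ almost surely by Kingman's theorem. For singular $\Gamma$, $\lambda(\tau)$ is the mean of the almost sure limit.

**Definition 2.2.** The potential has a *kink* if there are an open set $O$ and functions $\rho,V_+,V_-\in C^\infty(O)$ such that $\nabla\rho\ne0$, $V=V_\pm$ on $\{\pm\rho\ge0\}$, and $\nabla^2V_+\ne\nabla^2V_-$ at some point of $\Sigma=\{\rho=0\}$.

Differentiating $\nabla V_+=\nabla V_-$ along $\Sigma$ gives

$$\nabla^2V_--\nabla^2V_+=\kappa\,\nabla\rho\otimes\nabla\rho\quad\text{on }\Sigma.\tag{2.1}$$

We shrink $O$ so that $\kappa$ extends smoothly to $O$ and is bounded away from zero. We extend $V_\pm$ smoothly to $\mathbb R^d$ with bounded Hessians, keeping quadratic polynomials unchanged. Their Hamiltonian flows are denoted by $\Phi_t^\pm$.

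**Lemma 2.1.** *Let $M$ be a compact metric space. Every sequence of probability measures on $\mathbb R^n\times M$ with first marginal $\mu$ has a weakly convergent subsequence. The convergence extends to bounded test functions that are measurable in $z$ and continuous on $M$.*

*Proof.* The sequence is tight. Such test functions are limits in $L^1(\mu;C(M))$ of bounded continuous ones. ∎

**Lemma 2.2.**

(i) *The Jacobian of $g\in GL(n)$ acting on $\mathbb F$ satisfies $-\log\operatorname{Jac}(g,\ell)\le n^2\log(\|g\|\|g^{-1}\|)$.*

(ii) *A probability measure on $\mathbb F$ invariant under all $I+tN_e$, $t\in\mathbb R$, is carried by $\operatorname{Fix}(e)$.*

(iii) *If $\omega(e,e')\neq0$, then $\operatorname{Fix}(e)\cap\operatorname{Fix}(e')=\emptyset$.*

*Proof.* (i) In orthonormal bases adapted to $\ell$ and $g\ell$, the matrix $g$ is triangular. Its diagonal entries satisfy $\|g^{-1}\|^{-1}\le|g_{ii}|\le\|g\|$, and the Jacobian is $\prod_{i<j}|g_{jj}/g_{ii}|$.

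(ii) Since $N_e$ has rank at most one, the group $I+tN_e$ acts on each exterior power affinely in $t$. Every orbit in $\mathbb F$ therefore converges as $t\to\infty$, and its limit is a fixed point. Apply invariance and dominated convergence to the distance from $\operatorname{Fix}(e)$.

(iii) Nilpotent matrices preserving a common flag are strictly triangular in a common basis, so their product has trace zero. But $\operatorname{tr}(N_eN_{e'})=-\omega(e,e')^2$. ∎

To compute entropies with discontinuous coefficients, we use a splitting scheme with step $h$. Put $z^0=z_0$ and $J^0=I$. To obtain $z^{j+1}$, apply $\Phi_h$ to $z^j$, and then freeze $x$ and run

$$dv=-\tau\Gamma v\,dt+\sqrt{2\tau}\,\Gamma^{1/2}dB_t\tag{2.2}$$

over $[jh,(j+1)h]$. Set $J^{j+1}=\operatorname{diag}(I,e^{-\tau h\Gamma})D_h(z^j)J^j$. Both operations preserve $\mu$, and $\|(J^j)^{\pm1}\|\le e^{Cjh}$ for bounded $\tau$.

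**Lemma 2.3.** *If $h\to0$, $jh\to t$ and $\tau\to\tau_0\ge0$, then $(z^j,J^j)$ converges in probability to the pair $(z_t,J_t)$ with parameter $\tau_0$.*

*Proof.* One step for $z^j$ differs from an Euler step by $O(h^2(1+|z^j|)+h\varpi(h))$, where $\varpi$ is the modulus of continuity of $B$ on $[0,t+1]$. Gronwall's inequality gives almost sure uniform convergence of the states.

For $jh\le s<(j+1)h$, let $x_s^h$ be the position of $\Phi_{s-jh}z^j$. Then $x_s^h\to x_s$, and both have the position marginal of $\mu$ as their law. Approximating $\nabla^2V$ in $L^1(\mu)$ by bounded continuous functions yields $\mathbb E\|\nabla^2V(x_s^h)-\nabla^2V(x_s)\|\to0$. Finally,

$$J^{j+1}=\Big(I+\int_{jh}^{(j+1)h}A_\tau(x_s^h)\,ds+O(h^2)\Big)J^j,$$

and Gronwall's inequality applies again. ∎

## 3 Positivity of the Lyapunov exponent for SDVI

The main theorem needs one assumption and four lemmas.

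**Assumption 3.1.** The potential has a kink, and one of the following holds:

(i) $\Gamma$ is positive definite;

(ii) $\rho$ is affine, $V_\pm$ are quadratic polynomials with Hessians $S_\pm$, and $\operatorname{rank}[\Gamma,S_\pm\Gamma,\dots,S_\pm^{d-1}\Gamma]=d$ for both signs.

For a measurable family $(\nu_z)$ of probability measures on $\mathbb F$, write $[G](z)=\int G(z,\ell)\,\nu_z(d\ell)$. Put $\partial_c=c\cdot\nabla_v$. We call the family *admissible* if it has the following two properties.

**(A1)** For each $t$, $\nu_{\Phi_tz}=D_t(z)_*\nu_z$ for almost every $z$.

**(A2)** There is $b\in L^2_{\rm loc}(\mathbb R^n)$ such that, for all smooth $G$ and unit vectors $c\in\operatorname{Ran}\Gamma$, the distribution $\partial_c[G]$ is a function satisfying

$$\big|\partial_c[G]-[\partial_cG]\big|(z)\le b(z)\sup_\ell|G(z,\ell)|\quad\text{a.e.}$$

**Lemma 3.1.** *If $\liminf_{\tau\to0}\lambda(\tau)/\tau<\infty$, then an admissible family exists.*

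*Proof.* For $\Psi\in C_c^1(\mathbb R^n\times\mathbb F;\mathbb R^d)$, let $\delta\Psi=v\cdot\Gamma^{1/2}\Psi-\operatorname{div}_v(\Gamma^{1/2}\Psi)$. Define

$$\mathcal I(\nu)=\sup_\Psi\int(2\delta\Psi-|\Psi|^2)\,d\nu.$$

This functional is convex and weakly lower semicontinuous. Suppose $\nu=\phi\,d\mu\,d\ell$, with $\phi$ positive and smooth in the velocity directions $\operatorname{Ran}\Gamma$. Integration by parts then gives

$$\mathcal I(\nu)\le\mathcal J(\phi):=\int\frac{|\Gamma^{1/2}\nabla_v\phi|^2}{\phi}\,d\mu\,d\ell.$$

Let $\ell^0$ be uniform on $\mathbb F$ and independent of $(z_0,B)$. Let $\phi_j$ be the density of $(z^j,J^j\ell^0)$ with respect to $d\mu\,d\ell$. Then $\phi_0=1$, and each $\phi_j$ lies between two positive constants. We follow the entropy $\int\phi\log\phi\,d\mu\,d\ell$ through one step.

The deterministic operation is a bijection $(z,\ell)\mapsto(\Phi_hz,g(z)\ell)$. By change of variables, it adds $-\mathbb E\log\operatorname{Jac}(g(z^j),J^j\ell^0)$ to the entropy.

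The second operation applies the $\mu$-symmetric Ornstein–Uhlenbeck semigroup $P_s$ of (2.2). By de Bruijn's identity [2], the entropy of $P_s\phi$ has derivative $-\tau\mathcal J(P_s\phi)$. Moreover, $\mathcal J(P_s\phi)$ is nonincreasing, by the relation $\Gamma^{1/2}\nabla_vP_s=e^{-\tau s\Gamma}P_s\Gamma^{1/2}\nabla_v$ and the Cauchy–Schwarz inequality. So this operation removes at least $\tau h\mathcal J(\phi_{j+1})$.

Entropy is nonnegative and starts at zero. Summing over $k=T/h$ steps and using the chain rule for Jacobians, we get

$$\tau h\sum_{j=1}^k\mathcal J(\phi_j)\le-\mathbb E\log\operatorname{Jac}(J^k,\ell^0).$$

Now $\|g^{-1}\|\le\|g\|^{n-1}/|\det g|$ and $\det J^k=e^{-\tau T\operatorname{tr}\Gamma}$. By Lemma 2.2(i), the average $\bar\nu=k^{-1}\sum_{j=1}^k\phi_j\,d\mu\,d\ell$ satisfies

$$\mathcal I(\bar\nu)\le n^2\Big(\frac{n\,\mathbb E\log\|J^k\|}{\tau T}+\operatorname{tr}\Gamma\Big).\tag{3.1}$$

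By the hypothesis and Lemma 2.3, we can choose $\tau_i\to0$, then $T_i\to\infty$, and then $h_i\to0$, keeping the right side bounded above. Lemma 2.1 gives a limit $\nu=\mu(dz)\nu_z(d\ell)$ of the measures $\bar\nu_i$, with $\mathcal I(\nu)<\infty$.

Fix $t>0$ and a bounded Lipschitz $G$. Let $\mathcal T_i$ be the transition operator for $\lfloor t/h_i\rfloor$ steps. Telescoping gives $|\int(\mathcal T_iG-G)\,d\bar\nu_i|\le2t\|G\|_\infty/T_i$. By Lemma 2.3, $\mathcal T_iG\to G(\Phi_tz,D_t(z)\ell)$ in $L^1(\mu;C(\mathbb F))$. Lemma 2.1 shows that $\nu$ is invariant under $(z,\ell)\mapsto(\Phi_tz,D_t(z)\ell)$, which gives (A1).

Since $\mathcal I(\nu)<\infty$, the Riesz theorem provides $\Theta\in L^2(\nu;\mathbb R^d)$ with $\int\delta\Psi\,d\nu=\int\Theta\cdot\Psi\,d\nu$. Testing with $\Psi=\chi(z)e^HG\,c'$, for $\chi\in C_c^\infty$ and $c'\in\mathbb R^d$, gives

$$\Gamma^{1/2}\nabla_v[G]=[\Gamma^{1/2}\nabla_vG]+[\Theta G].$$

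Thus (A2) holds with $b$ a constant multiple of $[|\Theta|]$. ∎

Call a family *regular* on a bounded open set $\Omega$ if $[G]\in H^1(\Omega)$ for every smooth $G$ on $\mathbb R^n\times\mathbb F$. Transport by $(\Phi_t^\pm,D\Phi_t^\pm)$ preserves regularity.

**Lemma 3.2.** *Let Assumption 3.1 hold. Suppose that $\Phi_t=\Phi_t^+$ on a bounded open set $\Omega$ for all $t$ in a nondegenerate interval containing $0$. Then every admissible family is regular on $\Omega$. The same holds with $\Phi^-$.*

*Proof.* Put $G_t(z,\ell)=G(\Phi_{-t}^+z,D\Phi_{-t}^+(z)\ell)$. By (A1), $[G]=[G_t]\circ\Phi_t^+$ almost everywhere on $\Omega$. By (A2), $[G]$ has an $L^2(\Omega)$ derivative along each smooth field

$$(D\Phi_t^+)^{-1}(0,c),\qquad c\in\operatorname{Ran}\Gamma.$$

It suffices that finitely many of these fields span $\mathbb R^n$ at every point. In case (i) they equal $(-tc,c)+O(t^2|c|)$, so $t=0$ and one small $t\ne0$ suffice. In case (ii) they are the constant vectors $e^{-tA}(0,c)$, where $A=\left(\begin{smallmatrix}0&I\\-S_+&0\end{smallmatrix}\right)$. Their span contains all $(0,S_+^jc)$ and $(S_+^jc,0)$, so it is $\mathbb R^n$. ∎

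A point $z=(x,v)$ is *grazing* if $x\in\Sigma$ and $\nabla\rho(x)\cdot v=0$. The second derivative of $\rho$ along the undamped orbit through $z$ is the continuous function

$$a(z)=\nabla^2\rho(x)(v,v)-\nabla\rho(x)\cdot\nabla V(x).$$

**Lemma 3.3.** *Under Assumption 3.1, if $a(z_*)\ne0$ at some grazing point $z_*$, then no admissible family exists.*

*Proof.* Suppose $(\nu_z)$ is admissible. Exchanging the two sides if necessary, assume $a(z_*)>0$.

*Step 1: the grazing hypersurface.* Regard $\rho$ as a function on phase space, and put $r(t,z)=\rho(\Phi_t^+z)$. Near $z_*$, the implicit function theorem gives a smooth $s(z)$ with $s(z_*)=0$ and $\partial_tr(s(z),z)=0$. Let $\psi(z)=r(s(z),z)$, the local minimum of $\rho$ along the $\Phi^+$-orbit. For small $t$,

$$s\circ\Phi_t^+=s-t,\qquad\psi\circ\Phi_t^+=\psi,\qquad d\psi(z)=d_zr(t,z)\big|_{t=s(z)}.\tag{3.2}$$

In particular $d\psi(z_*)=d\rho\ne0$, so $\mathcal G=\{\psi=0\}$ is a smooth hypersurface. The flow $\Phi^+$ preserves $X_\psi$, and

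$$X_\psi(z)=D\Phi_t^+(z)^{-1}X_\rho(\Phi_t^+z)\quad\text{at }t=s(z).\tag{3.3}$$

Fix $T>0$ so small that this construction is valid, and $a>0$, near the arc $\{\Phi_t^+z_*:|t|\le2T\}$. On the arc, $\rho>0$ except at $t=0$. By Lemma 3.2, $\nu$ is regular near $\Phi_t^+z_*$ for $0<|t|\le T$.

*Step 2: passage through the kink.* Near $z_*$, define the bi-Lipschitz map

$$\mathcal S=\Phi_{-T}^+\circ\Phi_{2T}\circ\Phi_{-T}^+.$$

It is the identity on $\{\psi\ge0\}$. Suppose $\psi(z)=-y<0$, and follow the true orbit that starts from $\Phi_{-T}^+z$ at time $-T$. Along it, $\ddot\rho$ lies between two positive constants. The orbit agrees with $\Phi_t^+z$ until it reaches $\Sigma$, at time $s(z)+O(\sqrt y)$ and with $|\dot\rho|\asymp\sqrt y$. It then spends a single interval of length $L(z)\asymp\sqrt y$ in $\{\rho<0\}$, at depth $O(y)$.

During that interval $|\nabla V-\nabla V_+|=O(y)$. Hence the true orbit stays within $O(y^{3/2})$ of $\Phi_t^+z$ on $[-T,T]$. The coefficient matrices of the two variational equations differ by $O(y^{3/2})$ outside the interval. Inside it, by (2.1), they differ by $\kappa N_{X_\rho}+O(\sqrt y)$, with $\kappa$ and $X_\rho$ evaluated at $\Phi^+_{s(z)}z$. Duhamel's formula and (3.3) give

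$$D\mathcal S(z)=I+\kappa L(z)N_{X_\psi(z)}+O(y),\qquad|\kappa L(z)|\asymp\sqrt y.\tag{3.4}$$

*Step 3: the trace on $\mathcal G$.* Let $\nu^{\rm in}$ and $\nu^{\rm out}$ be the transports of $\nu$ by $\Phi_T^+$ and $\Phi_{-T}^+$, respectively. Both are regular near $z_*$, and (A1) gives $\nu^{\rm out}_{\mathcal Sz}=D\mathcal S(z)_*\nu_z^{\rm in}$. Bi-Lipschitz changes of variable preserve $H^1$. So for $G\in C^\infty(\mathbb F)$, the function

$$w(z)=\int G\,d\nu^{\rm out}_{\mathcal Sz}-\int G\,d\nu_z^{\rm in}$$

is $H^1$ near $z_*$. It vanishes on $\{\psi>0\}$. Write $N_eG(\ell)=\frac d{dt}G((I+tN_e)\ell)|_{t=0}$. On $\{\psi=-y<0\}$, formula (3.4) gives

$$w(z)=\kappa L(z)\int N_{X_\psi(z)}G\,d\nu_z^{\rm in}+O(y).\tag{3.5}$$

Use smooth coordinates $(\zeta,y)$ with $\zeta\in\mathcal G$, and let $G$ range over a countable $C^1$-dense set. For almost every $\zeta$, the functions $w$ and $\int G\,d\nu^{\rm in}$ are $H^1$ in $y$. Therefore $\nu^{\rm in}_{(\zeta,y)}$ has a weak limit $\eta_\zeta$ as $y\to0$ outside a null set. By uniform continuity, $\eta_\zeta$ also gives the Sobolev traces for smooth test functions that depend on $z$.

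The Cauchy–Schwarz inequality gives $w(\zeta,y)=o(\sqrt y)$. Hence (3.5) forces $\int N_{X_\psi(\zeta)}G\,d\eta_\zeta=0$ for all $G$. Thus $\eta_\zeta$ is invariant under $I+tN_{X_\psi(\zeta)}$, and by Lemma 2.2(ii) it is carried by $\operatorname{Fix}(X_\psi(\zeta))$.

For $-T<t<0$, the family $\nu$ near $\Phi_t^+z_*$ is the transport of $\nu^{\rm in}$ by $\Phi_t^+$. So there, too,

$$\text{the trace of }\nu\text{ at almost every }\zeta\in\mathcal G\text{ is carried by }\operatorname{Fix}(X_\psi(\zeta)).\tag{3.6}$$

*Step 4: choice of two times.* There are a unit vector $c\in\operatorname{Ran}\Gamma$ and an integer $j\ge1$ such that $\partial_cr(t,z)=t^jr_0(t,z)$, with $r_0$ smooth and $r_0(0,z_*)\ne0$. In case (i), take $c$ parallel to $\nabla\rho$ at $z_*$ and $j=1$. In case (ii), $\partial_cr$ is an analytic function of $t$ alone that vanishes at $0$. By the rank condition it is not identically zero for some $c$.

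By (3.2), $\partial_c\psi$ is $s^j$ times a nonvanishing smooth function. Where $s\ne0$, it follows that

$$q:=\frac{\omega(X_\psi,X_{\partial_c\psi})}{\partial_c\psi}=\frac{j\,d\psi(X_s)}s+O(1).$$

Differentiating $\partial_tr(s(z),z)=0$ gives $\nabla_vs=-\nabla\rho/a$ at $z_*$. Hence $d\psi(X_s)=-|\nabla\rho|^2/a\ne0$ there, and $|q(\Phi_t^+z_*)|\to\infty$ as $t\to0$. We can therefore choose $t_1,t_2\in(-T,0)$ such that the points $z_i=\Phi_{t_i}^+z_*$ satisfy

$$\partial_c\psi(z_i)\ne0,\qquad q(z_1)\ne q(z_2).\tag{3.7}$$

*Step 5: the contradiction.* Near $z_i$, let $\pi_i$ be the projection onto $\mathcal G$ along $(0,c)$. Let $\Pi_l$ be the orthogonal projection onto the subspace $\ell_l$, and put $\mathcal D(e,\ell)=\sum_l\|(I-\Pi_l)N_e\Pi_l\|_{HS}^2$. This smooth function vanishes exactly when $\ell\in\operatorname{Fix}(e)$. Near $z_i$, consider

$$G_k(z,\ell)=\exp\big(-k\mathcal D(X_\psi(\pi_iz),\ell)\big).$$

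We have $\partial_cG_k=0$, so (A2) gives $|\partial_c[G_k]|\le b$ for every $k$. By (3.6), the $H^1$ function $[G_k]$ has trace $1$ on $\mathcal G$. Integrating along the segment from $\pi_iz$ to $z$ and letting $k\to\infty$, we obtain

$$\nu_z\big(\operatorname{Fix}(X_\psi(\pi_iz))\big)\ge1-\int_{[\pi_iz,z]}b\qquad\text{for a.e. }z\text{ near }z_i.$$

Since $b$ is integrable on almost every such line, the part of the slab $\{0<\psi<\varepsilon\}$ near $z_i$ where the right side is at most $1/2$ has volume $o(\varepsilon)$.

On $\{\psi>0\}$ near $z_*$, we have $\Phi_{t_i}=\Phi_{t_i}^+$, and these maps preserve volume and $\psi$. In a fixed small ball about $z_*$, the slab has volume comparable to $\varepsilon$. By (A1), every such ball contains points $z$, with $\psi(z)>0$ arbitrarily small, at which

$$\nu_z(\operatorname{Fix}(e_i))>\tfrac12,\qquad e_i=D\Phi_{t_i}^+(z)^{-1}X_\psi(\pi_i\Phi_{t_i}^+z),\qquad i=1,2.$$

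Lemma 2.2(iii) forces $\omega(e_1,e_2)=0$. On the other hand, Taylor's formula gives

$$X_\psi\circ\pi_i=X_\psi-\psi\,\frac{X_{\partial_c\psi}}{\partial_c\psi}+O(\psi^2).$$

As $\Phi^+$ preserves $\omega$, $\psi$ and $X_\psi$, it follows that

$$\omega(e_1,e_2)=\psi(z)\big[q(\Phi_{t_1}^+z)-q(\Phi_{t_2}^+z)\big]+O(\psi(z)^2).$$

By (3.7) this is nonzero for $z$ near $z_*$ with $\psi(z)>0$ small, a contradiction. ∎

**Lemma 3.4.** *Under Assumption 3.1, if $a=0$ at every grazing point, then no admissible family exists.*

*Proof.* Taking $v=0$ shows that $\nabla\rho\cdot\nabla V=0$ on $\Sigma$. Taking arbitrary tangent $v$ then shows that the second fundamental form of $\Sigma$ vanishes. So locally, in orthonormal coordinates, we may take $\rho=x_1$, and $|\partial_1V(x)|\le C|x_1|$.

Write $z=(x_1,v_1,z')$. Fix a small $T>0$ and consider the sector

$$\Omega=\{(r\vartheta,-r,z'):0<r<r_1,\ T/4<\vartheta<T/2,\ z'\in\Omega'\}.$$

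Here $r_1$ is small and $\Omega'$ is a small ball about a point of $\Sigma$ with zero velocity; $z'$ is absent if $d=1$. Along an orbit from $\Omega$, the function $y=x_1/r$ satisfies $|\ddot y|\le C|y|$, $y(0)=\vartheta$ and $\dot y(0)=-1$. For small $T$ this implies $|\dot y+1|\le1/4$ on $[-2T,2T]$. Hence the orbit crosses $\Sigma$ exactly once in this period, at a time in $(0,T)$.

Suppose $(\nu_z)$ is admissible. By Lemma 3.2 it is regular on $\Omega$, using negative times, and on $\Phi_T\Omega$, using positive times. Take smooth functions $G_j$ dense in $C(\mathbb F)$. The functions $[G_j]$ and $[G_j]\circ\Phi_T$ belong to $H^1(\Omega)$. By Fubini's theorem we may fix $z'$ so that they are all $H^1$ on the two-dimensional slice, and (A1) with $t=T$ holds almost everywhere on it. Each of these functions $w$ satisfies

$$\iint|\partial_\vartheta w|^2\,d\vartheta\,\frac{dr}r=\iint|\partial_{x_1}w|^2\,dx_1\,dv_1<\infty.$$

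Form a convergent sum of these integrals with positive weights. Since $\int_0dr/r=\infty$, there are radii $r_k\to0$, outside any prescribed null set, along which the oscillation in $\vartheta$ of every $w$ tends to zero. After passing to a subsequence, $\nu_z$ and $\nu_{\Phi_Tz}$ at $z=(r_k\vartheta,-r_k,z')$ converge weakly for almost every $\vartheta$. Their limits $\eta^{\rm in}$ and $\eta^{\rm out}$ do not depend on $\vartheta$.

As $r\to0$, the orbits converge to the orbit of $(0,0,z')$, whose position $\bar x_t$ stays in $\Sigma$. The crossing time converges to the zero $s(\vartheta)$ of the solution of

$$\ddot y=-\partial_1^2V_+(\bar x_t)y,\qquad y(0)=\vartheta,\quad\dot y(0)=-1.$$

The function $s(\vartheta)$ is continuous. It is injective, because linearly independent solutions have no common zero.

Let $U^\pm(t,s)$ be the propagators of the undamped variational equations with Hessians $\nabla^2V_\pm(\bar x_t)$. Then $D_T(z)\to g(s(\vartheta))$, where $g(s)=U^-(T,s)U^+(s,0)$. By (A1) and continuity, $g(s)_*\eta^{\rm in}=\eta^{\rm out}$ for all $s$ in an open interval.

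The stabilizer of $\eta^{\rm in}$ is a closed subgroup of $GL(n)$ containing all $g(s)^{-1}g(s')$. By (2.1), its Lie algebra contains

$$g(s)^{-1}\frac{dg}{ds}(s)=-\kappa(\bar x_s)N_{e(s)},\qquad e(s)=U^+(s,0)^{-1}X_\rho.$$

By Lemma 2.2(ii), $\eta^{\rm in}$ is carried by $\operatorname{Fix}(e(s))$ for each $s$ in the interval. But

$$\omega(e(s),e(s'))=\omega(U^+(s',s)X_\rho,X_\rho)=s'-s+O(|s'-s|^2),$$

which contradicts Lemma 2.2(iii). ∎

We can now state the main result.

**Theorem 3.1.** *Let SDVI (1.1) satisfy (1.2) and Assumption 3.1. Then*

$$\lim_{\tau\downarrow0}\frac{\lambda(\tau)}\tau=+\infty.$$

*In particular, $\lambda(\tau)>0$ for all sufficiently small $\tau>0$.*

*Proof.* Otherwise Lemma 3.1 provides an admissible family. Lemmas 3.3 and 3.4 together exclude this. ∎

## 4 Failure of synchronization for SDVI

In this section $\Gamma>0$ and $\tau>0$ is fixed. We pass from the linearization to pairs of solutions. For smooth flows this passage is classical [5]. The argument below adapts the invariant-subspace method of Furstenberg and Kifer [13] to a Lipschitz drift. Write $\mathbb P_z$ for the law of the process started at $z$, and define the subspace

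$$E(z)=\Big\{\xi\in\mathbb R^n:\limsup_{t\to\infty}t^{-1}\log|J_t\xi|\le0\quad\mathbb P_z\text{-a.s.}\Big\}.$$

**Lemma 4.1.** *There is a subspace $E$ such that $E(z)=E$ and $A_\tau(x)E\subset E$ almost everywhere. If $\lambda(\tau)>0$, then $E\ne\mathbb R^n$.*

*Proof.* The Markov property gives $J_tE(z_0)\subset E(z_t)$ almost surely. The dimensions of the two sides have the same law, so equality holds.

By Girsanov's theorem, adding a fixed smooth path to $(x_t)_{t\le1}$ preserves the null sets of its law. Given $\zeta\in\mathbb R^n$, choose smooth paths $\chi_k$ supported in $[0,1/k]$ with $(\chi_k(0),\dot\chi_k(0))=\zeta$. Regard $J_1$ as a functional of the position path. For $k\ge2$,

$$J_1(x+\chi_k)E(z_0+\zeta)=E(z_1)=J_1(x)E(z_0)\quad\text{a.s.}$$

Since $A_\tau$ is bounded, $J_1(x+\chi_k)\to J_1(x)$. Thus $E(z_0+\zeta)=E(z_0)$ almost surely for each $\zeta$, and $E(z)$ is almost everywhere constant by Fubini's theorem. Differentiating $J_tE=E$ gives the invariance. The last assertion follows from $t^{-1}\log\|J_t\|\to\lambda(\tau)$. ∎

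**Theorem 4.1.** *Assume (1.2), $\Gamma>0$ and $\lambda(\tau)>0$. Let $z_t,z_t'$ solve (1.1) with the same Brownian motion, independent of $(z_0,z_0')$. If $z_0$ has law $\mu$ and $z_0'-z_0\notin E$ almost surely, then $|z_t'-z_t|$ does not tend to zero in probability. This applies in particular to independent initial states with law $\mu$.*

*Proof.* Let $Y$ be the drift on $\mathbb R^n$ and $\Pi$ the orthogonal projection onto $E^\perp$. By Lemma 4.1, $\Pi Y(z)$ depends only on $\Pi z$. Hence $\Delta_t=\Pi(z_t'-z_t)$ solves

$$\dot\Delta_t=\Pi[Y(z_t+\Delta_t)-Y(z_t)].$$

In particular $\Delta_t\ne0$, and $\log|\Delta_t|$ is Lipschitz in $t$ with a deterministic constant. Put $J_{j,k}=J_kJ_j^{-1}$ and $\bar J_{j,k}=\Pi J_{j,k}|_{E^\perp}$.

Suppose $\Delta_t\to0$ in probability. The function

$$\epsilon(z,r)=\sup_{0<|\zeta|\le r}\frac{|Y(z+\zeta)-Y(z)-A_\tau(x)\zeta|}{|\zeta|}$$

is bounded, and by Rademacher's theorem it tends to zero with $r$ for almost every $z$. Since $z_t$ has law $\mu$, Gronwall's inequality gives

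$$\frac{|\Delta_{j+1}-\bar J_{j,j+1}\Delta_j|}{|\Delta_j|}\le C\int_j^{j+1}\epsilon(z_t,C|\Delta_j|)\,dt\longrightarrow0\quad\text{in probability}.\tag{4.1}$$

Let $\eta$ be a limit point of the Cesàro averages of the laws of $(z_j,\Delta_j/|\Delta_j|)$. By (4.1) and Lemma 2.1, $\eta$ is invariant for the chain $(z_j,\bar J_{0,j}\xi/|\bar J_{0,j}\xi|)$, and

$$\int\mathbb E_z\log|\bar J_{0,1}\xi|\,d\eta\le\limsup_{k\to\infty}\frac1k\mathbb E\log\frac{|\Delta_k|}{|\Delta_0|}\le0.$$

By the ergodic theorem for independent random maps [15], under $\eta$ the limit of $k^{-1}\log|\bar J_{0,k}\xi|$ exists almost surely and depends only on the initial pair $(z,\xi)$. Its mean is nonpositive. So for each $z$ in a set of positive $\mu$-measure, there is a unit vector $\xi\in E^\perp$ for which this limit is nonpositive $\mathbb P_z$-almost surely.

Invariance of $E$ gives

$$J_k\xi=\bar J_{0,k}\xi+\sum_{j<k}J_{j+1,k}e_j,\qquad e_j\in E,\quad|e_j|\le C|\bar J_{0,j}\xi|.$$

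If $E\ne\{0\}$, the top exponent on $E$ is nonpositive. Given $\varepsilon>0$, choose an integer $T$ with $\mathbb E\log\|J_T|_E\|\le\varepsilon T$. Birkhoff's theorem for blocks of length $T$ then gives $\log\|J_{j,k}|_E\|\le\varepsilon k+o(k)$ almost surely, uniformly in $j\le k$. Therefore, for almost every $z$ in the above set, $\xi\in E(z)=E$. This is impossible for a unit vector of $E^\perp$. ∎

## 5 Two applications

### 5.1 Structures with unilateral supports

Let $K$ be a polyhedron, let $M$ be positive definite, and take affine data

$$f(x,u)=-Sx+Ru+f_0,\qquad F(x,u)=Qx+Mu+q_0.\tag{5.1}$$

The choice $K=\mathbb R_+^m$ gives linear complementarity models of slack cables, elastic stops and clearances. Condition (1.2) holds, for example, if $S,M$ are symmetric positive definite and $R=Q^T$. In that case

$$V(x)=\tfrac12x\cdot Sx-f_0\cdot x+\max_{u\in K}\big\{-(Qx+q_0)\cdot u-\tfrac12u\cdot Mu\big\}$$

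is even strongly convex.

**Theorem 5.1.** *Assume (1.2), (5.1) with $K$ polyhedral, and $\Gamma>0$. Exactly one of the following holds.*

(a) *The force $\nabla V$ is affine, and $\lambda(\tau)<0$ for every $\tau>0$.*

(b) *$\lambda(\tau)/\tau\to+\infty$, and for all small $\tau$ synchronization fails as in Theorem 4.1.*

*If $K$ is a cone and $f_0,q_0$ vanish, then $\lambda(\tau)$ does not depend on $\theta$.*

*Proof.* If $\nabla V$ is affine, (1.2) makes its constant derivative positive definite. Each eigenvalue $\zeta$ of $A_\tau$ then solves $\zeta^2+c_1\zeta+c_2=0$ for some $c_1,c_2>0$. This gives (a).

The solution map of a strongly monotone affine variational inequality on a polyhedron is continuous and affine on each cell of a finite polyhedral subdivision [11, Chapter 4]. The same is true of $\nabla V$. Any two full-dimensional cells are joined by a chain of cells sharing facets. So if $\nabla V$ is not affine, its derivative jumps across some facet. A relative interior point of that facet is a kink, and Theorems 3.1 and 4.1 give (b).

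In the conic case $\nabla V$ is positively homogeneous of degree one. Rescaling by $\sqrt\theta$ therefore leaves it unchanged. ∎

**Remark 1.** Take a chain of masses whose stiffness matrix is positive definite and tridiagonal, with nonzero off-diagonal entries. Attach a one-sided elastic support to any mass. Both Hessians $S_\pm$ have the first coordinate vector as a cyclic vector. By Assumption 3.1(ii), damping and noise on the first mass alone give $\lambda(\tau)/\tau\to\infty$, whatever the length of the chain.

### 5.2 The suspension bridge

The bridge model of [21] has the form

$$
\begin{cases}
dx=v\,dt,\qquad dv=[-\alpha x-u-\tau v+p(t)]\,dt+k\,dB_t,\\
0\le u\ \perp\ u+(\alpha-\beta)x\ge0,
\end{cases}\tag{5.2}
$$

where $\alpha>\beta>0$, $k>0$, and $p$ is a bounded measurable load. Thus $V(x)=\alpha x^2/2$ for $x\ge0$ and $V(x)=\beta x^2/2$ for $x\le0$. Define

$$m=\Big(\sqrt{\alpha/\beta}+\sqrt{\beta/\alpha}-1\Big)^{1/2}>1,\qquad\Lambda(s)=ms^4+2s^2+m,$$

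$$\gamma=\int_0^\infty\Big(\sqrt m-\frac{1+ms^2}{\sqrt{\Lambda(s)}}\Big)ds\Big/\int_0^\infty\frac{ds}{\sqrt{\Lambda(s)}}.\tag{5.3}$$

Both integrals converge. Since $m\Lambda(s)=(1+ms^2)^2+m^2-1$, we have $\gamma>0$.

**Theorem 5.2.** *There are constants $C=C(\alpha,\beta)$ and $k_0=k_0(\alpha,\beta,\tau)$ with the following property. Let $0<\tau\le1/2$ and $k\ge k_0\sup|p|$. For every initial state and every $\xi\ne0$, almost surely*

$$\limsup_{t\to\infty}\Big|\frac1t\log|J_t\xi|-\frac\gamma4\,\tau\log\frac1\tau\Big|\le C\tau.$$

*In particular, if $p=0$, then $\lambda=\frac\gamma4\tau\log(1/\tau)+O(\tau)$ for every $k>0$.*

*Proof.* We use averaging with a corrector, in the spirit of [4]. Multiply $(x,v)$ by $\sqrt{2\tau}/k$. This leaves $J_t$ unchanged, turns the noise coefficient into $\sqrt{2\tau}$, and turns the load into $\tilde p=\sqrt{2\tau}\,p/k$. The process $(z_t,\xi_t)$, with $\xi_t=J_t\xi$, has generator $\mathcal L+\tilde p\,\partial_v$, where

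$$\mathcal L=\mathcal X+\tau(\partial_v^2-v\partial_v-\xi_v\partial_{\xi_v}),\qquad\mathcal X=v\partial_x-V'\partial_v+\xi_v\partial_{\xi_x}-V''\xi_x\partial_{\xi_v}.$$

*Step 1: averaging.* Because $xV''=V'$, the functions

$$P=V'\xi_x+v\xi_v,\qquad Q=v\xi_x-x\xi_v$$

are conserved by $\mathcal X$. Because $xV'+v^2=2H$, they determine $\xi$ when $z\ne0$:

$$\partial_vP=\xi_v=\frac{vP-V'Q}{2H},\qquad\partial_vQ=\xi_x=\frac{xP+vQ}{2H}.$$

Thus every orbit of $\mathcal X$ with $z\ne0$ has period $\pi/\sqrt\alpha+\pi/\sqrt\beta$. Let $\langle\cdot\rangle$ denote the average over a period. Integrating the two harmonic half-oscillations gives

$$\langle v^2\rangle=\langle xV'\rangle=H,\quad\langle xv\rangle=\langle vV'\rangle=0,\quad\langle x^2\rangle=a_1H,\quad\langle V'^2\rangle=a_2H,$$

where $a_1=\alpha^{-1}+\beta^{-1}-(\alpha\beta)^{-1/2}$ and $a_2=\sqrt{\alpha\beta}$. Note that $a_1a_2=m^2$. Put $\tilde Q=(a_2/a_1)^{1/4}Q$. Since $P$ and $Q$ are affine in $v$, every smooth $W(P,\tilde Q)$ satisfies

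$$\langle\partial_v^2W\rangle=\frac1{4H}\big[(P^2+m\tilde Q^2)W_{PP}+(mP^2+\tilde Q^2)W_{\tilde Q\tilde Q}\big].\tag{5.4}$$

*Step 2: the constant $\gamma$.* For $W=\log|P|+\varphi(s)$ with $s=\tilde Q/P$, the bracket in (5.4) equals $\sqrt\Lambda(\sqrt\Lambda\varphi')'-(1+ms^2)$. It equals $\gamma$ if $\varphi$ is an even function with

$$\sqrt{\Lambda(s)}\,\varphi'(s)=\int_0^s\frac{\gamma+1+mr^2}{\sqrt{\Lambda(r)}}\,dr.$$

By (5.3), for large $s$ the right side is $\sqrt m\,s$ plus an odd analytic function of $1/s$. Hence $\varphi(s)-\log|s|$ is analytic in $s^{-2}$ near infinity. So $W$ extends smoothly across $P=0$ to $\mathbb R^2\setminus\{0\}$.

Set $U_0=W-\frac12\log H$. Since $\langle\partial_v^2\log H\rangle=\langle H^{-1}-v^2H^{-2}\rangle=0$, we have

$$\mathcal XU_0=0,\qquad\langle\partial_v^2U_0\rangle=\frac\gamma{4H}.$$

The difference $U_0-\log|\xi|$ is positively homogeneous of degree zero in each of $z$ and $\xi$.

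*Step 3: the corrector.* Solve $\mathcal XU_1=\gamma/(4H)-\partial_v^2U_0$ by integrating along orbits, with $U_1=0$ on $\{x=0,v>0\}$. The right side has mean zero, so $U_1$ is continuous for $z,\xi\ne0$. It is homogeneous of degree $-2$ in $z$ and $0$ in $\xi$. Away from $z=0$, both $U_0$ and $U_1$ are smooth on each closed half-plane $\pm x\ge0$.

Take a smooth $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$, and put

$$U=\log|\xi|+\chi(H/\tau)\big(U_0-\log|\xi|+\tau U_1\big).$$

For fixed $\tau$, the functions $U-\log|\xi|$ and $\partial_vU$ are bounded. By homogeneity, $\mathcal LU=\gamma\tau/(4H)+O(\tau+\tau^2/H^2)$ on $\{H\ge2\tau\}$, and $\mathcal LU=O(1)$ on $\{H\le2\tau\}$. Thus, off $\{x=0\}$,

$$g_-(H)\le\mathcal LU\le g_+(H),\qquad g_\pm(H)=\frac{\gamma\tau\chi(H/\tau)}{4H}\pm C\Big(\tau+\frac{\tau^2}{(\tau+H)^2}\Big).\tag{5.5}$$

The functions $g_\pm$ are bounded and continuous. The area of $\{H\le h\}$ is proportional to $h$, so $H$ is exponential with mean one under $\mu$. Therefore

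$$\int g_\pm(H)\,d\mu=\frac\gamma4\tau\log\frac1\tau+O(\tau).\tag{5.6}$$

Zeros of $x_t$ with $H\ge\tau/2$ are simple, and $U=\log|\xi|$ where $H\le\tau$. Hence Itô's formula applies between successive crossings, and continuity of $U$ lets us add the pieces. The martingale term has a bounded integrand, so it is $o(t)$ almost surely. This gives

$$\frac1t\log|\xi_t|=\frac1t\int_0^t(\mathcal LU+\tilde p\,\partial_vU)\,ds+o(1).\tag{5.7}$$

*Step 4: time averages.* Suppose $\sup|\tilde p|\le\delta\le1$. The function $\mathcal E=H+\tau xv/2+\tau^2x^2/4$ is nonnegative and satisfies $\mathcal L\mathcal E=\tau-\tau H$. The load adds at most $\tau H/2+C_\tau$ to its drift. Its martingale part has quadratic variation at most $C_\tau\int_0^tH\,ds$, so that part is $o(t+\int_0^tH\,ds)$. It follows that $\limsup t^{-1}\int_0^tH\,ds\le C_\tau'$ almost surely.

The empirical measures of $z_t$ are therefore almost surely tight. By Itô's formula for a countable dense family of test functions, their limit points belong to

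$$\mathcal M_\delta=\Big\{\eta:\int H\,d\eta\le C_\tau',\quad\Big|\int\mathcal LG\,d\eta\Big|\le\delta\|\partial_vG\|_\infty\ \ \forall G\in C_c^\infty(\mathbb R^2)\Big\}.$$

These sets of probability measures are compact and decrease to $\mathcal M_0$ as $\delta\downarrow0$. By Echeverría's theorem [10, Theorem 4.9.17], a probability measure annihilating $\mathcal LC_c^\infty$ is invariant for the unloaded equation. So $\mathcal M_0\subset\{\mu\}$.

Choose $\delta=\delta(\tau)>0$ so small that $\delta\|\partial_vU\|_\infty\le\tau$ and $|\int g_\pm(H)\,d(\eta-\mu)|\le\tau$ for all $\eta\in\mathcal M_\delta$. With $k_0=\sqrt{2\tau}/\delta$, the theorem follows from (5.5)–(5.7). ∎

**Remark 2.** The argument about empirical measures in Step 4 works for every $\tau>0$. It shows that for large $k$ the long-time distribution of $\sqrt{2\tau}(x,v)/k$ is close to $\mu$. Strong noise therefore increases the long-time oscillations of the bridge in proportion to $k$, and at small damping it also makes them chaotic. The stiffness ratio in [21] is $\alpha/\beta=4$, which gives $\gamma\approx0.11$. Our positivity results are asymptotic in $\tau$ and do not determine the sign of the exponent at the damping values simulated there.

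## References

[1] L. Arnold, P. Imkeller, N. Sri Namachchivaya, The asymptotic stability of a noisy non-linear oscillator, *J. Sound Vib.* 269 (2004).

[2] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[3] P. H. Baxendale, Instability of a nonlinear oscillator with small friction and small additive noise, arXiv:2606.11389.

[4] P. H. Baxendale, L. Goukasian, Lyapunov exponents for small random perturbations of Hamiltonian systems, *Ann. Probab.* 30 (2002).

[5] P. H. Baxendale, D. W. Stroock, Large deviations and stochastic flows of diffeomorphisms, *Probab. Theory Related Fields* 80 (1988).

[6] J. Bedrossian, A. Blumenthal, S. Punshon-Smith, A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations, *Invent. Math.* 227 (2022).

[7] B. Brogliato, A. Tanwani, Dynamical systems coupled with monotone set-valued operators: formalisms, applications, well-posedness, and stability, *SIAM Rev.* 62 (2020).

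[8] X. Chen, Z. Wang, Computational error bounds for a differential linear variational inequality, *IMA J. Numer. Anal.* 32 (2012).

[9] M. di Bernardo, C. J. Budd, A. R. Champneys, Normal form maps for grazing bifurcations in $n$-dimensional piecewise-smooth dynamical systems, *Physica D* 160 (2001).

[10] S. N. Ethier, T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[11] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[12] H. Furstenberg, Noncommuting random products, *Trans. Amer. Math. Soc.* 108 (1963).

[13] H. Furstenberg, Y. Kifer, Random matrix products and measures on projective spaces, *Israel J. Math.* 46 (1983).

[14] K. Kalgi, S. Punshon-Smith, Exact small-noise asymptotics of the top Lyapunov exponent for a stochastic Euler triad, arXiv:2612.22883.

[15] Y. Kifer, *Ergodic Theory of Random Transformations*, Birkhäuser, 1986.

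[16] A. C. Lazer, P. J. McKenna, Large-amplitude periodic oscillations in suspension bridges: some new connections with nonlinear analysis, *SIAM Rev.* 32 (1990).

[17] A. B. Nordmark, Non-periodic motion caused by grazing incidence in an impact oscillator, *J. Sound Vib.* 145 (1991).

[18] J.-S. Pang, D. E. Stewart, Differential variational inequalities, *Math. Program.* 113 (2008).

[19] J.-S. Pang, D. E. Stewart, Solution dependence on initial conditions in differential variational inequalities, *Math. Program.* 116 (2009).

[20] H.-Z. Song, Y.-J. Zhang, N.-J. Huang, A new class of stochastic differential variational–hemivariational inequalities in Hilbert spaces with an application, arXiv:2611.35687.

[21] Y.-J. Zhang, T. Chen, N.-J. Huang, X.-S. Li, Stochastic differential variational inequalities with applications, arXiv:2212.08366.
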